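# The Price of Learning in Both Stochastic and Adversarial Environments under the Cascade Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the position-based model, one ranking algorithm can have $O(\sqrt T)$ regret against adversarial users and $O(\log T)$ regret against stochastic users, with a coefficient linear in the number $n$ of items. Chen, Zhao and Li (2022) proved this and asked about general click models. We show that the linear dependence fails in the cascade model, and we determine what replaces it. Suppose an algorithm must collect a fraction $\rho$ of the optimal clicks against arbitrary users. For long lists of fixed length, its best possible stochastic regret is $\Theta(n^{k}\log T)$ in the worst case, where $k$ is an odd integer determined by $\rho$. We have $k=1$ up to $\rho=1-1/e$ and $k=3$ up to $\rho=1-1/e^2$. For $\rho=1-\varepsilon$ we have $k=\log_\varphi(1/\varepsilon)\pm O(\log\log(1/\varepsilon))$, where $\varphi$ is the golden ratio. For $\rho=1$ and reward gap $\Delta$, the optimal coefficient of $\log T$ is $n^{(1+o(1))\log_\varphi(1/\Delta)}$ for a range of list lengths. The proofs rest on the sharp exponential rate at which $k$-wise independence controls the probability of a union.

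## Introduction

In online learning to rank (OLTR), a learner repeatedly shows $m$ out of $n$ items and learns from the clicks. The two standard descriptions of the user are the position-based model (PBM) and the cascade model. In the cascade model, the user reads from the top and clicks the first attractive item. If items are attractive independently with fixed probabilities, regret $O(n\log T/\Delta)$ is achievable (Kveton et al. 2015). If the users are arbitrary, a $1-1/e$ fraction of the optimal clicks can be learned efficiently (Radlinski, Kleinberg and Joachims 2008).

A best-of-both-worlds (BOBW) algorithm must handle both environments without being told which one it faces. Chen, Zhao and Li (2022) gave such an algorithm for PBM, with stochastic regret linear in $n$. They left open the design of BOBW algorithms for general click models. The usual general models (Zoghi et al. 2017; Lattimore et al. 2018) contain the cascade model, so any solution has to deal with it.

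The cascade model has a difficulty that PBM does not. Its reward is not additive, so an adversary can make mediocre items into an excellent list by having them attract different users. The click rate of each single item need not change. A robust algorithm must therefore keep checking how items interact, and it pays for these checks even when the users are stochastic. The question is how many items must be checked jointly.

We answer this question for every approximation ratio. Let $\rho_k$ be the worst ratio between the probability of a union of independent events and that of $k$-wise independent events with the same marginals. We prove three results.

1. **An algorithm.** Any adversarial algorithm with ratio $\rho\le\rho_k$ can be converted into one that also has stochastic regret $O(n^k\log T)$ against the exact optimum. Its adversarial bound grows by only a constant factor. Neither the horizon nor the gap is needed.
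2. **A matching lower bound.** If $\rho>\rho_{k-1}$, then stochastic regret $\Omega(n^k\log T)$ is unavoidable. This holds with unlimited computation, and even if the adversarial regret only has to be $o(T)$.
3. **The thresholds.** We have $\rho_1=\rho_2=1-e^{-1}$, $\rho_3=\rho_4=1-e^{-2}$, and $1-\rho_k=\varphi^{-k}$ up to factors polynomial in $k$.

It follows that exact regret in both environments has a quasi-polynomial price. No algorithm can combine sublinear adversarial regret with stochastic regret $\mathrm{poly}(n,m,1/\Delta)\log T$. The same is true of every general click model whose adversary may choose an arbitrary cascade user in each round. Table 1 compares the results.

| | Model | Adversarial ratio | Coefficient of $\log T$ (stochastic) |
|---|---|---|---|
| Chen, Zhao and Li (2022) | PBM | $1$ | $O(n)$ |
| Kveton et al. (2015) | Cascade | none | $O(n)$ |
| Radlinski et al. (2008) | Cascade | $1-e^{-1}$ | – |
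| Zimmert and Seldin (2021), sets as arms | Cascade | $1$ | $O(n^m)$ |
| This paper | Cascade | $0<\rho\le 1-e^{-1}$ | $\Theta(n)$ |
| This paper | Cascade | $1-e^{-1}<\rho\le1-e^{-2}$ | $\Theta(n^3)$ |
| This paper | Cascade | $\rho_{k-1}<\rho\le\rho_k$ | $\Theta(n^k)$ |
| This paper | Cascade | $1$ | $n^{(1+o(1))\log_\varphi(1/\Delta)}$ |

*Table 1: Dependence on $n$, with $m$ and the gaps fixed. The lower bounds are for sufficiently large $m$ and worst-case instances. The last row refers to the regime of Corollary 1.*

**Related Work.** BOBW guarantees are known for multi-armed bandits (Zimmert and Seldin 2021), semi-bandits (Zimmert, Luo and Wei 2019) and linear bandits (Lee et al. 2021). Dann, Wei and Zimmert (2023) give general reductions. Treating each set of items as an arm gives a coefficient of order $\binom nm$. Our algorithm tests the stochastic hypothesis and switches when it fails, an idea due to Bubeck and Slivkins (2012). Auer and Chiang (2016) used repeated tests of constant confidence to avoid a second logarithm, and we do the same.

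The ratio $1-1/e$ for arbitrary users is due to Radlinski et al. (2008) and Streeter and Golovin (2008). Improving it by a constant is NP-hard offline (Feige 1998). Han, Wang and Chen (2021) hide a good set behind high-order interactions to prove minimax lower bounds for nonlinear combinatorial bandits; see also Cesa-Bianchi and Papini (2026). Our lower bound hides a set in the same way, but measures the cost in the stochastic environment.

Even et al. (1992) showed that $k$-wise independence determines the probability of a union up to $2^{-\Omega(k)}$. The associated linear program and its dual polynomials are classical (Boros and Prékopa 1989; Bazzi 2009). Benjamini, Gurel-Gurevich and Peled (2012) and Peled, Yadin and Yehudayoff (2011) study it with orthogonal polynomials. To our knowledge, the sharp base $\varphi$ is new. Certifying a distributional assumption through low moments is also the principle of testable learning (Gollakota, Klivans and Kothari 2023).

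## Setting

There are $n$ items and $m<n$ positions. The user in round $t$ is a set $S_t\subseteq[n]$ of attractive items. The learner shows a list $I_t$ of $m$ distinct items. It observes the position of the first item of $I_t$ in $S_t$, or learns that there is none. For $C\subseteq[n]$ put
$$\ell_C(S)=\mathbf 1\{C\cap S=\emptyset\},\qquad r_C(S)=1-\ell_C(S).$$
The reward $r_{I_t}(S_t)$ depends only on the set of items shown. As in Chen, Zhao and Li (2022), algorithms do not know the horizon.

In the **adversarial environment**, $S_1,S_2,\dots$ is an arbitrary sequence fixed in advance. For $\rho\in(0,1]$, the $\rho$-regret is
$$R_\rho(T)=\max_{|B|=m}\mathbb E\sum_{t=1}^T\big(\rho\, r_B(S_t)-r_{I_t}(S_t)\big).$$
An algorithm is **$\rho$-robust** if $R_\rho(T)\le o(T)$ uniformly over sequences. The rate may depend on $n$ and $m$ in any way.

In the **stochastic environment** $\alpha\in[0,1]^n$, item $i$ belongs to $S_t$ with probability $\alpha_i$, independently over items and rounds. Write $\ell_C(\alpha)=\prod_{i\in C}(1-\alpha_i)$ and $r_C(\alpha)=1-\ell_C(\alpha)$. The gap $\Delta=\Delta(\alpha)$ is the difference between the expected rewards of the best and second-best $m$-sets. If $\alpha_1\ge\dots\ge\alpha_n$, then
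$$\Delta=(\alpha_m-\alpha_{m+1})\prod_{i<m}(1-\alpha_i).$$
We assume $\Delta>0$. The stochastic regret $R(T)$ is always the expected regret against the best set $A^*$, with no approximation factor.

**Notations.** Logarithms without a base are natural, and $\varphi=(1+\sqrt5)/2$. We write $\mathbb N=\{0,1,\dots\}$, and $N_\lambda$ is a Poisson variable with mean $\lambda$. A random vector of bits is *$k$-wise independent with bias $p$* if every set of at most $k$ coordinates consists of independent $\mathrm{Ber}(p)$ bits. From here on, $O(\cdot)$ hides absolute constants.

## Algorithm

Algorithm 1 takes a ratio $\rho$ and a fallback algorithm $\mathcal F$. We require that $\mathcal F$ satisfy $R_\rho(T)\le G\sqrt T$ for all sequences and all $T$, with $G\ge1$. For any $\rho$, Tsallis-INF on the $m$-sets qualifies with $G=5\binom nm^{1/2}$ (Zimmert and Seldin 2021). For $\rho\le1-1/e$, the efficient algorithm of Radlinski et al. (2008) with the doubling trick qualifies with $G=O(m\sqrt{n\log n})$.

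The algorithm fits a stochastic model and shows its best set. It occasionally *probes* a small set $C$ by showing a list that begins with the items of $C$, which reveals $\ell_C(S_t)$. A set that seems to disagree with the model is probed more often. Persistent disagreement triggers the fallback. The order $k(\cdot)$ and the tolerance $\eta(\cdot)$ are defined after the algorithm.

---

**Algorithm 1: AuditRank**

Let $H_1$ be the least power of two that is at least $\max\{4,\sqrt G\}$, and let $H_{j+1}=H_j^2$. Epoch $j$ lasts $H^{16}$ rounds, where $H=H_j$. Each epoch runs the following steps from scratch until its time is up.

1. **Calibrate.** In stage $s=1,2,\dots$, put each item in the first position $\lceil 9\cdot4^s\log H\rceil$ times. Let $\hat\alpha$ be the first-position click frequencies of this stage, and let $D=\Delta(\hat\alpha)$. Go to step 2 once $D>0$ and $m2^{-s}\le\eta(D)$. If a stage would make step 1 longer than $H$ rounds, go to step 4 instead.
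2. **Choose the tests.** Let $A$ be the best set under $\hat\alpha$, let $\eta=\eta(D)$, and let
$$\mathcal C=\{A\}\cup\{C\subseteq[n]:1\le|C|\le\min\{m,k(\rho-D/2)\}\}.$$
If $2^{18}|\mathcal C|/\eta^2>H$, go to step 4.
3. **Audit.** Run blocks $b=0,1,\dots$ of length $\tau=2^bH^3$, with parameters
$$\theta_v=2^{-v}\eta\tau,\qquad \gamma_v=2^{18}\tau/\theta_v^2 .$$
Each $C\in\mathcal C$ starts each block with level $v_C=0$, counter $Z_C=0$ and clock $u_C=0$. In each round:
   - Probe at most one set, choosing $C$ with probability $\gamma_{v_C}$. If none is chosen, show $A$.
   - If $C$ was probed, add $(\ell_C(S_t)-\ell_C(\hat\alpha))/\gamma_{v_C}$ to $Z_C$.
   - Increase every clock by one.
   - For each $C$ with $|Z_C|>\eta u_C+\theta_{v_C}$, increase $v_C$ by one and reset $Z_C$ and $u_C$ to zero.
   - If some level has reached $\log_2H$, go to step 4.
4. **Fall back.** Run a fresh copy of $\mathcal F$.

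---

During the audit $4^{v_C}\le H^2$, so the probabilities are valid:
$$\sum_{C\in\mathcal C}\gamma_{v_C}\le\frac{2^{18}|\mathcal C|H^2}{\eta^2\tau}\le\frac{H^3}{\tau}\le1.\tag{1}$$

### The Order of the Audit

**Definition 1.** For $k\ge1$ let
$$\rho_k=\inf\frac{1-(1-p)^M}{\mathbb P(X\ne0)},$$
where the infimum is over $M\ge1$, $p\in(0,1)$ and $k$-wise independent $X\in\{0,1\}^M$ with bias $p$. For $x<1$ let $k(x)=\min\{k\ge1:\rho_k\ge x\}$. For $D\in(0,1]$ let
$$\eta(D)=\frac{D^2}{36\,(16m)^{k(\rho-D/2)}}.$$

The sequence $\rho_k$ and the functions $k(\cdot)$ and $\eta(\cdot)$ are nondecreasing. The following theorem, proved in Appendix D, shows that $k(x)$ is finite.

**Theorem 1.** *We have $\rho_1=1-e^{-1}$ and $\rho_3=1-e^{-2}$. For every even $K\ge2$, we have $\rho_{K-1}=\rho_K$ and*
$$\frac{\varphi^{-K}}{40K}\le1-\rho_K\le16K^{3/2}\varphi^{-K}.$$
*Hence $k(x)$ is always odd, and $k(1-\varepsilon)=\log_\varphi(1/\varepsilon)\pm O(\log\log(1/\varepsilon))$ as $\varepsilon\to0$.*

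## Regret Analysis

We first bound the regret of AuditRank in each environment, and then show that its exponent of $n$ is optimal.

### Upper Bounds

**Theorem 2.** *In the adversarial environment, AuditRank satisfies $R_\rho(T)=O(G\sqrt T)$ for all $T$.*

The main step is an inequality that holds for every individual user. It says that a competitor can gain on $A$ only by moving the audited statistics. Its proof is in Appendix A.

**Lemma 1.** *Let $\hat\alpha,D,A,\eta,\mathcal C$ be as in step 2. For every $m$-set $B\ne A$ there are real weights $(w_C)_{C\in\mathcal C}$ with $\sum_C|w_C|\le D/(18\eta)$ such that, for all $S\subseteq[n]$,*
$$\rho\, r_B(S)-r_A(S)\le-\frac D2+\sum_{C\in\mathcal C}w_C\big(\ell_C(S)-\ell_C(\hat\alpha)\big).$$

*Proof sketch of Theorem 2.* The counters are unbiased for the differences in Lemma 1. Over $L$ audit rounds, their increments sum to at most $9\eta L+4\eta H^3$ in absolute value. The term $-DL/2$ cancels the part that is linear in $L$. Appendix B gives the full proof.

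**Theorem 3.** *In a stochastic environment with gap $\Delta$, let $k=k(\rho-\Delta/4)$ and*
$$\Gamma=\frac{m^2(16m)^{2k}}{\Delta^4}\,n^k .$$
*Then AuditRank satisfies $R(T)=O\big(\Gamma\log(2GT)+\Gamma^{32}\big)$. The second term can be dropped if $G\ge c\,\Gamma^4$, where $c$ is an absolute constant.*

For $\rho<1$, the exponent of $n$ is at most $k(\rho)$ whatever the gap. For $\rho=1$, it is $(1+o(1))\log_\varphi(1/\Delta)$ as $\Delta\to0$.

*Proof.* Put $\eta_0=\eta(\Delta/2)$, so that $m^2n^k/\eta_0^2=O(\Gamma)$. Consider an epoch with $H\ge c_1\Gamma^2$, where $c_1$ is a large absolute constant.

*Calibration.* At most $H$ pairs of an item and a stage fit into step 1. By Hoeffding's inequality, with probability at least $1-2H^{-17}$ every completed stage has $\|\hat\alpha-\alpha\|_\infty\le2^{-s}$. The complementary event contributes $O(1)$ regret, so assume this event holds. Then
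$$|\ell_C(\hat\alpha)-\ell_C(\alpha)|\le m2^{-s}\quad\text{for } |C|\le m,\qquad |D-\Delta|\le2m2^{-s}.$$

At the first $s$ with $m2^{-s}\le\eta_0$, we have $D\ge\Delta/2$, so the stopping rule is met. Step 1 therefore takes $O(nm^2\eta_0^{-2}\log H)=O(\Gamma\log H)$ rounds, which is at most $H$.

Whenever the rule is met, $m2^{-s}\le\eta\le D/8$. This gives $A=A^*$ and $D\ge\Delta/2$. Hence $\eta\ge\eta_0$ and $|\mathcal C|\le n^k+1$, and the audit starts.

*Audit.* Fix a block and a set $C$, and condition on the history when $C$ enters level $v$. Let $\beta=\ell_C(\alpha)-\ell_C(\hat\alpha)$, so $|\beta|\le\eta$. While $C$ stays at this level, $Z_C-\beta u_C$ is a martingale. It has at most $\tau$ steps, each of conditional variance at most $1/\gamma_v$. The level rises only if this martingale exceeds $\theta_v$ in absolute value. By Doob's inequality, that has probability at most $\tau/(\gamma_v\theta_v^2)=2^{-18}$.

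Thus $C$ reaches level $v$ with probability at most $2^{-18v}$. Its expected number of probes in the block is at most
$$\sum_{v\ge0}2^{-18v}\tau\gamma_v=\frac{2^{18}}{\eta^2}\sum_{v\ge0}2^{-16v}\le\frac{2^{19}}{\eta^2}.$$
There are at most $13\log_2H+1$ blocks, so the probes cost $O(\Gamma\log H)$. Since $|\mathcal C|\le H$, the fallback starts with probability at most $H(13\log_2H+1)H^{-18}=O(H^{-16})$, which costs $O(1)$. All other rounds show $A^*$.

*Summing over epochs.* The last epoch begun by time $T$ has $H=H_1$ or $H^8\le T$. Since $\log H_j$ doubles, $\sum_j\log H_j=O(\log(2GT))$. The epochs with $H<c_1\Gamma^2$ have total length $O(\Gamma^{32})$, and there are none if $G\ge c_1^2\Gamma^4$. ∎

### Lower Bounds

Both theorems below are proved in Appendix C.

**Theorem 4.** *Let $0<\rho<1$. For every sufficiently large $m$ there are $\Delta,c>0$ with the following property. For every $n\ge2m$ there is a stochastic environment with gap $\Delta$ in which every $\rho$-robust algorithm satisfies*
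$$\liminf_{T\to\infty}\frac{R(T)}{\log T}\ge c\,n^{k(\rho)}.$$

This matches Theorem 3 up to a factor independent of $n$. In particular, asking for any ratio above $1-1/e$ makes the stochastic regret at least cubic in $n$.

**Theorem 5.** *Let $K\ge3$ be an integer, $m\ge61K^3$, $n\ge2m$ and $0<\Delta\le\varphi^{-K}/(160Km)$. There is a stochastic environment with gap $\Delta$ in which every $1$-robust algorithm satisfies*
$$\liminf_{T\to\infty}\frac{R(T)}{\log T}\ge\Delta^3\Big(\frac n{2m^2}\Big)^K.$$
*For algorithms that know $T$ and guarantee $R_1(T)\le GT^{1-a}$, with $a>0$ and $G$ independent of $T$, the same bound holds with $a\Delta/2$ in place of $\Delta^3$.*

**Corollary 1.** *Let $\Delta\to0$ with $m\ge61\log_\varphi^3(1/\Delta)$ and $\log m=o(\min\{\log n,\log(1/\Delta)\})$. Then*
$$\inf_{1\text{-robust algorithms}}\ \sup_{\Delta(\alpha)\ge\Delta}\ \limsup_{T\to\infty}\frac{R(T)}{\log T}=n^{(1+o(1))\log_\varphi(1/\Delta)}.$$

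*Proof.* For the upper bound, use Theorems 1–3. For the lower bound, use Theorem 5 with $K=\lfloor\log_\varphi(1/(160m^2\Delta))\rfloor$. In both cases the powers of $m$ and $\Delta$ contribute $n^{o(\log(1/\Delta))}$. ∎

For example, take $\Delta=1/n$ and $m=\lceil\log^4n\rceil$. Without robustness, the coefficient of $\log T$ is $O(n^2)$. With robustness, it is $n^{(1+o(1))\log_\varphi n}$.

## Conclusions

In the cascade model, the logarithmic regret of a robust ranker is governed by the order of independence it must verify. We determined the resulting exponent of $n$ exactly for every ratio below one, and asymptotically for exact regret. This rules out a polynomial analogue of the PBM guarantee for click models that include the cascade model.

Our bounds do not match in their powers of $m$ and $1/\Delta$, and the upper bound covers only the cascade model. For $\rho>1-1/e$, the fallback we use has time and regret constant exponential in $m$. Whether a polynomial regret constant is possible for a fixed ratio in $(1-1/e,1)$ is not settled here. Any such fallback could be inserted into AuditRank.

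## A Proof of Lemma 1

### A.1 Preliminaries

Call a polynomial $q$ a *minorant* if $q(w)\le\mathbf 1\{w=0\}$ for all $w\in\mathbb N$.

**Lemma 2.** *For every $k\ge1$ and $\lambda\ge0$ there is a minorant $q$, either zero or of odd degree at most $k$, with $|q(w)|\le2^{w+k}$ on $\mathbb N$, such that $U=1-\mathbb Eq(N_\lambda)$ satisfies*
$$0\le U\le1,\qquad\rho_kU\le1-e^{-\lambda}.$$

*Proof.* For $\lambda=0$ take $q(w)=1-w$. Otherwise let $M>\max\{k,\lambda\}$ be an integer and $p=\lambda/M$. Let $z_M$ be the minimum of $\mathbb P(W=0)$ over laws on $\{0,\dots,M\}$ that share their first $k$ moments with $\mathrm{Bin}(M,p)$. For such a $W$, a uniformly random vector with $W$ ones is $k$-wise independent with bias $p$. Hence
$$\rho_k(1-z_M)\le1-(1-p)^M.$$

By linear programming duality, $z_M$ is the maximum of $\mathbb Eq(\mathrm{Bin}(M,p))$ over polynomials of degree at most $k$ with $q(w)\le\mathbf 1\{w=0\}$ on $\{0,\dots,M\}$. This polyhedron contains no line, so the maximum is attained at a vertex $q_M$, where $k+1$ constraints are tight. Thus $q_M$ is zero or equals $\prod_{i=1}^k(1-w/x_i)$ for integers $1\le x_1<\dots<x_k$. In both cases $|q_M(w)|\le\binom{w+k}k\le2^{w+k}$.

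Pass to a subsequence on which $q_M$ is always zero, or on which each $x_i$ is constant or tends to infinity. Then $q_M$ converges coefficientwise to a minorant $q$. If $q\ne0$, it is a product of factors $1-w/x_i$ that is nonpositive for large $w$, so its degree is odd. Binomial moments converge to Poisson moments, so $U=\lim(1-z_M)$. ∎

The following construction turns bits into a Poisson count. Given $\alpha_1,\dots,\alpha_M\in[0,1)$, put $\lambda_i=-\log(1-\alpha_i)$ and $\lambda=\sum_i\lambda_i$. Let $\xi_i$ be independent, distributed as $N_{\lambda_i}$ conditioned to be positive, with $\xi_i=1$ if $\lambda_i=0$. For $x\in\{0,1\}^M$ put $W(x)=\sum_ix_i\xi_i$. Then:

- $W(x)=0$ exactly when $x=0$.
- If $\deg q\le k$, then $x\mapsto\mathbb Eq(W(x))$ has degree at most $k$.
- If the $x_i$ are independent $\mathrm{Ber}(\alpha_i)$, then $W(x)$ has the law of $N_\lambda$.

**Lemma 3.** *The number $\rho_k$ is the infimum of $(1-e^{-\lambda})/\mathbb P(W\ge1)$ over $\lambda>0$ and $\mathbb N$-valued $W$ that share their first $k$ moments with $N_\lambda$. Moreover, $\rho_{K-1}=\rho_K$ for even $K$.*

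*Proof.* Each $X$ in Definition 1 gives an admissible $W=W(X)$ with the same ratio. Conversely, for any admissible $W$, Lemma 2 gives $\mathbb P(W\ge1)\le1-\mathbb Eq(W)=U$. Its ratio is therefore at least $\rho_k$.

If $k=K$ is even, this argument uses only $K-1$ moments of $W$. So $\rho_{K-1}\ge\rho_K$, and monotonicity gives equality. ∎

### A.2 Proof of Lemma 1

Let $k=k(\rho-D/2)$. Since $\ell_B(\hat\alpha)\ge\ell_A(\hat\alpha)+D\ge D$, the construction above applies to $(\hat\alpha_i)_{i\in B}$, with $e^{\lambda}=1/\ell_B(\hat\alpha)\le1/D$. Take $q$ and $U$ from Lemma 2, and define
$$Q(S)=\mathbb E\,q\Big(\sum_{i\in B\cap S}\xi_i\Big).$$
Then $Q\le\ell_B$, and the mean of $Q$ under $\hat\alpha$ is $1-U$. Since $\rho\le\rho_k+D/2$,
$$\rho U\le r_B(\hat\alpha)+D/2\le r_A(\hat\alpha)-D/2.\tag{2}$$

Next we bound the coefficients of $Q$. We have $\mathbb E2^{\xi_i}=e^{\lambda_i}+1\le2e^{\lambda_i}$. Hence $|Q(S)|\le4^ke^\lambda$ when $|S|\le k$. Write
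$$Q(S)=\sum_{C\subseteq B,\ |C|\le k}b_C\mathbf 1\{C\subseteq S\}.$$
Möbius inversion gives $|b_C|\le8^ke^\lambda$. There are at most $m^k$ nonempty sets in this sum, and $\mathbf 1\{C\subseteq S\}=\sum_{C'\subseteq C}(-1)^{|C'|}\ell_{C'}(S)$. Therefore
$$Q(S)=1-U+\sum_{C\subseteq B,\ 1\le|C|\le k}c_C\big(\ell_C(S)-\ell_C(\hat\alpha)\big),\qquad\sum_C|c_C|\le\frac{(16m)^k}D.$$

Using $r_B\le1-Q$, we obtain
$$\rho r_B(S)-r_A(S)\le\rho U-r_A(\hat\alpha)+\big(\ell_A(S)-\ell_A(\hat\alpha)\big)-\rho\sum_Cc_C\big(\ell_C(S)-\ell_C(\hat\alpha)\big).$$
By (2), the constant term is at most $-D/2$. The weights have total absolute value at most $1+(16m)^k/D\le D/(18\eta)$. ∎

## B Proof of Theorem 2

Fix the user sequence, the horizon $T$, a comparator $B$ and an epoch. Step 1 costs at most $H$. Condition on its outcome, and let $L$ be the random number of audit rounds of this epoch up to time $T$.

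For $C\in\mathcal C$, let $Y_C$ be the sum of all increments made to $Z_C$ in these rounds, ignoring resets. The past determines whether a round is an audit round, and it determines the probe probabilities. Hence
$$\mathbb EY_C=\mathbb E\sum_{t\text{ in audit}}\big(\ell_C(S_t)-\ell_C(\hat\alpha)\big).\tag{3}$$

An increment at level $v$ has absolute value at most $1/\gamma_v\le\theta_v$. So $|Z_C|\le\eta u_C+2\theta_{v_C}$ at all times, including just before a reset. Within a block, $\sum_v2\theta_v\le4\eta\tau$. The full lengths of the blocks begun sum to at most $2L+H^3$. Therefore, on every sample path,
$$|Y_C|\le\eta L+4\eta(2L+H^3)=9\eta L+4\eta H^3.\tag{4}$$

If $B\ne A$, then Lemma 1, (3) and (4) give
$$\mathbb E\sum_{t\text{ in audit}}\big(\rho r_B(S_t)-r_A(S_t)\big)\le\mathbb E\Big[-\frac{DL}2+\frac D{18\eta}\big(9\eta L+4\eta H^3\big)\Big]\le H^3.$$
If $B=A$, the left side is at most zero.

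Each probe loses at most one click compared with showing $A$. By (1), the expected number of probes is at most $H^3$ per block, and there are at most $13\log_2H+1$ blocks. So steps 1–3 contribute $O(H^4)$ in total.

Let $t_j$ be the number of rounds of epoch $j$ up to time $T$. Given its starting time, the fallback faces a fixed sequence and contributes at most $G\sqrt{t_j}$. Epoch lengths grow at least geometrically, so $\sum_j\sqrt{t_j}=O(\sqrt T)$.

If epoch $j\ge2$ has begun, then $H_j^4=\sqrt{t_{j-1}}$. The terms $O(H_j^4)$ for $j\ge2$ thus sum to $O(\sqrt T)$. In the first epoch, steps 1–3 contribute at most $\min\{T,O(H_1^4)\}=O(H_1^2\sqrt T)=O(G\sqrt T)$. ∎

## C Lower Bounds

### C.1 From hidden correlations to regret

**Lemma 4.** *Let $n\ge2m$, $k\ge1$ and $0<p<p'<1$. Let $X\in\{0,1\}^m$ be $(k-1)$-wise independent with bias $p$, and suppose that*
$$g=\rho\,\mathbb P(X\ne0)-\big(1-(1-p')^m\big)>0.$$
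*Let $\alpha_i=p'$ for $i\le m$ and $\alpha_i=p$ for $i>m$. In this environment, every $\rho$-robust algorithm satisfies*
$$\liminf_{T\to\infty}\frac{R(T)}{\log T}\ge\frac{g^2\Delta(\alpha)}{12}\Big(\frac n{2m^2}\Big)^k.$$

*Proof.* For an $m$-set $B\subseteq[n]\setminus[m]$, define a user distribution $\nu_B$ as follows. The coordinates in $B$ are distributed as $X$. The other coordinates are drawn independently according to $\alpha$.

Call a list *$B$-revealing* if it contains at least $k$ items of $B$. Any other list has the same feedback law under $\nu_B$ as under $\alpha$. Its expected reward is at most $r^*=1-(1-p')^m$.

Let $\kappa=\lceil4/g\rceil+1\le6/g$ and consider the window $(t,\kappa t]$. Let $P_B$ be the probability under $\alpha$ that some $B$-revealing list is shown in the window. Now draw the users from $\alpha$ up to round $t$, and from $\nu_B$ afterwards. The two histories have the same law until a revealing list is shown in the window. That event therefore still has probability $P_B$.

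In the changed environment, each round of the window has expected reward at most $r^*+P_B$. The expected $\rho$-regret against $B$ at time $\kappa t$ is thus at least
$$(\kappa-1)t(g-P_B)-t.$$
If $P_B\le g/2$, this is at least $t$, and some fixed user sequence has regret at least as large. For large $t$ this contradicts robustness. Hence $P_B>g/2$ for all $B$ and all large $t$.

Now choose $B$ uniformly. A fixed list is $B$-revealing with probability at most
$$\binom mk\Big(\frac m{n-m}\Big)^k\le\Big(\frac{2m^2}n\Big)^k,\tag{5}$$
and an optimal list under $\alpha$ is never revealing. So under $\alpha$, each late window contains at least $(g/2)(n/(2m^2))^k$ suboptimal lists in expectation. Each costs at least $\Delta(\alpha)$. Sum over the windows $(\kappa^j,\kappa^{j+1}]$ and use $\log\kappa\le6/g$. ∎

### C.2 Proof of Theorem 4

Let $k=k(\rho)$. It suffices to find, for all large $m$, a $(k-1)$-wise independent $X\in\{0,1\}^m$ with some bias $p$ such that
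$$\rho\,\mathbb P(X\ne0)>1-(1-p)^m.\tag{6}$$
Lemma 4 then applies with $p'$ slightly above $p$, and neither $g$ nor $\Delta$ depends on $n$.

If $k=1$, take the all-ones vector and a small $p$. If $k>1$, then $\rho_{k-1}<\rho$. So there is a $(k-1)$-wise independent $X^0\in\{0,1\}^M$ with bias $p_0$ and $\rho\,\mathbb P(X^0\ne0)>1-(1-p_0)^M$.

Let $j=\lfloor m/M\rfloor$ and define $p$ by $(1-p)^j=1-p_0$. Replace each bit of $X^0$, independently, by $j$ bits. A zero becomes $j$ zeros. A one becomes $j$ independent $\mathrm{Ber}(p)$ bits conditioned not to be all zero. Then append $m-jM$ independent $\mathrm{Ber}(p)$ bits.

The resulting $X$ is $(k-1)$-wise independent with bias $p$, and $\mathbb P(X\ne0)\ge\mathbb P(X^0\ne0)$. As $m\to\infty$, we have $(1-p)^m\to(1-p_0)^M$. So (6) holds for all large $m$. ∎

### C.3 An explicit hidden correlation

Let $J_K$ be the Bessel function of the first kind. Thus $J_K(2\lambda)$ is the coefficient of $z^K$ in $e^{\lambda(z-1/z)}$, and $|J_K|\le1$ on the real line. Its Laplace transform (Gradshteyn and Ryzhik 2007, 6.611.1) gives
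$$\int_0^\infty e^{-\lambda}J_K(2\lambda)\,d\lambda=\frac{\varphi^{-K}}{\sqrt5}.\tag{7}$$

**Lemma 5.** *For $K\ge3$ and $m\ge61K^3$ there are $p\in(0,1)$ and a $(K-1)$-wise independent $X\in\{0,1\}^m$ with bias $p$ such that*
$$\mathbb P(X=0)\le(1-p)^m-\frac{\varphi^{-K}}{40K}.$$
*The density of $X$ with respect to $\mathrm{Ber}(p)^m$ is at least $1/2$.*

*Proof.* The part of (7) beyond $K$ is at most $e^{-K}$. For $K\ge3$ we have $\varphi^{-K}/\sqrt5-e^{-K}\ge\varphi^{-K}/5$. So some $\lambda\in(0,K]$ satisfies
$$e^{-\lambda}J_K(2\lambda)\ge\varphi^{-K}/(5K).\tag{8}$$
Put $M=m-K+1\ge60K^3$, $y=\lambda/M$ and $p=y/(1+y)$. Define
$$F(z)=\Big(\frac{1+y/z}{1+yz}\Big)^M,\qquad h(w)=\frac{(-1)^K}{2\pi i}\oint_{|z|=1}z^{w-K-1}F(z)\,dz .$$
The function $F$ has real Laurent coefficients, and $|F|=1$ on the unit circle. Hence $h$ is real and $|h|\le1$. Let $X$ have density $1-h(|x|)/2$, where $|x|$ is the number of ones.

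*Independence.* Under $\mathrm{Ber}(p)^m$, condition on any $K-1$ coordinates, and let $j$ be the number of ones among them. The conditional mean of $z^{|x|}$ is $z^j\big((1+yz)/(1+y)\big)^M$. So the conditional mean of $h(|x|)$ is a multiple of the coefficient of $z^{K-j}$ in $(1+y/z)^M$. This coefficient is zero because $j<K$. Hence the density has mean one and leaves the law of any $K-1$ coordinates unchanged.

*The value at zero.* Since $F$ is analytic for $0<|z|<1/y$, we may move the contour to $|z|=\varphi$. There $F(z)=e^{\lambda(1/z-z)+E(z)}$. The bound $|\log(1+\zeta)-\zeta|\le|\zeta|^2$ for $|\zeta|\le1/2$ gives
$$|E(z)|\le My^2(\varphi^2+\varphi^{-2})=\frac{3\lambda^2}M\le\frac1{20K}.$$
On the same circle, $|e^{\lambda(1/z-z)}|\le e^{\lambda(\varphi-1/\varphi)}=e^\lambda$. The coefficient of $z^K$ in $e^{\lambda(1/z-z)}$ is $(-1)^KJ_K(2\lambda)$. Therefore
$$|h(0)-J_K(2\lambda)|\le\frac{e^\lambda\varphi^{-K}}{10K}.$$
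By (8), $h(0)\ge e^\lambda\varphi^{-K}/(10K)$. Also $(1-p)^m\ge e^{-ym}\ge e^{-\lambda}/2$. The claim follows from $\mathbb P(X=0)=(1-p)^m(1-h(0)/2)$. ∎

### C.4 Proof of Theorem 5

Take $p$ and $X$ from Lemma 5, and put $\delta=\varphi^{-K}/(40K)$. The density bound implies $\delta\le(1-p)^m/2$. Define $p_1>p$ by $(1-p_1)^m=(1-p)^m-\delta/2$. Then
$$\frac\delta2\le m(p_1-p)(1-p)^{m-1},\qquad\Big(\frac{1-p_1}{1-p}\Big)^{m-1}\ge\frac34 .$$
So $(p_1-p)(1-p_1)^{m-1}\ge\delta/(4m)\ge\Delta$. By continuity, some $p'\in(p,p_1]$ gives the environment of Lemma 4 a gap of exactly $\Delta$.

With $\rho=1$ we have $g\ge\delta/2\ge2m\Delta$, and hence $g^2/12\ge\Delta^2$. Lemma 4 with $k=K$ proves the first claim.

For the second claim, use $\nu_B$ from the first round. Let $V_B$ be the number of $B$-revealing rounds, and let $x=2\mathbb E_\alpha V_B$. By Markov's inequality, $\mathbb P_\alpha(V_B\le x)\ge1/2$. Each revealing round multiplies the likelihood ratio of $\nu_B$ to $\alpha$ by at least $1/2$, and other rounds leave it unchanged. Hence $\mathbb P_{\nu_B}(V_B\le x)\ge2^{-x-1}$.

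Under $\nu_B$, every non-revealing list is at least $g$ worse than the best list. Therefore
$$GT^{1-a}\ge g(T-x)2^{-x-1}.$$
This forces $\mathbb E_\alpha V_B\ge(a/2-o(1))\log_2T$ for every $B$. Averaging over $B$ and using (5) gives $R(T)\ge\Delta\,(n/(2m^2))^K(a/2-o(1))\log_2T$. ∎

## D Proof of Theorem 1

The identity $\rho_{K-1}=\rho_K$ is part of Lemma 3. We use the Poisson description in that lemma.

### D.1 The first two thresholds

For $k=1$, we have $\mathbb P(W\ge1)\le\min\{1,\lambda\}$, so the ratio is at least $1-e^{-1}$. Equality holds for $\lambda=1$ and $W\equiv1$.

For $k=3$ and $\lambda\ge2$, the ratio is at least $1-e^{-2}$. For $\lambda<2$, use the minorant $q(w)=(1-w)\big(1-w/(2+\lambda)\big)^2$. It has $\mathbb Eq(N_\lambda)=(2-\lambda)/(2+\lambda)$, so the ratio is at least
$$f(\lambda)=(1-e^{-\lambda})\Big(\frac1\lambda+\frac12\Big).$$
Since $f'(\lambda)=\big(e^{-\lambda}(1+\lambda+\lambda^2/2)-1\big)/\lambda^2<0$, we get $f(\lambda)\ge f(2)=1-e^{-2}$.

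For equality, let $W$ equal $1$ with probability $2/3$ and $4$ with probability $1/3$. Its first three factorial moments are $2,4,8$, the same as those of $N_2$.

### D.2 The exponential rate

For $K\ge3$, Lemma 5 gives $1-\rho_{K-1}\ge\varphi^{-K}/(40K)$. For $K=2$ this follows from the value of $\rho_1$.

For the upper bound, let $K$ be even and let $W$ share its first $K-1$ moments with $N_\lambda$. Put $\delta=e^{-\lambda}-\mathbb P(W=0)$. By Lemma 3, it suffices to prove
$$\delta\le16K^{3/2}\varphi^{-K}(1-e^{-\lambda}).\tag{9}$$

Let $u\ge2$ be even, and let $P$ be a polynomial with $P(0)=1$ and $u+2\deg P\le K$. Then
$$q(w)=-\frac{(w-1)(w-2)\cdots(w-u+1)}{(u-1)!}\,P(w)^2$$
is a minorant of degree at most $K-1$ with $q(0)=1$. For $w\ge1$ it satisfies $|q(w)|\le\binom wuP(w)^2$. Since $\mathbb P(W=0)\ge\mathbb Eq(N_\lambda)$,
$$\delta\le\mathbb E\Big[\binom{N_\lambda}uP(N_\lambda)^2\Big]=\frac{\lambda^u}{u!}\,\mathbb EP(N_\lambda+u)^2.\tag{10}$$

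*Case $\lambda\le1$.* Take $u=K$ and $P=1$. Then $\delta\le\lambda/K!\le\lambda e^{\varphi}\varphi^{-K}$. Since $\lambda\le(1-e^{-\lambda})/(1-e^{-1})$, this gives (9).

*Case $\lambda>1$.* Let $d=\lceil\lambda\rceil$ and add an independent $N_{d-\lambda}$ to $W$. The new variable matches the moments of $N_d$, and $\delta$ is multiplied by $e^{\lambda-d}\ge e^{-1}$. As $e^3/(2(1-e^{-1}))<16$, it is enough to prove
$$\delta\le\tfrac12e^2K^{3/2}\varphi^{-K}\qquad\text{when }\lambda=d\text{ is a positive integer}.\tag{11}$$

If $2d\ge K$, then $\delta\le e^{-K/2}\le\varphi^{-K}$. Otherwise put $u=K-2d\ge2$. We use the Charlier polynomial
$$c(x)=\sum_{j=0}^d\binom dj\frac{x(x-1)\cdots(x-j+1)}{(-d)^j},$$
which satisfies $\mathbb Ec(N_d)^2=d!/d^d$ (Koekoek, Lesky and Swarttouw 2010, §9.14). Taking $P(w)=c(w-u)/c(-u)$ in (10) gives
$$\delta\le\frac{d^u}{u!}\cdot\frac{d!}{d^d}\cdot\frac1{c(-u)^2}.\tag{12}$$

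Define $s>0$ by $K=2d\cosh s$, and put $y=d(e^s-1)$. Then $y^2=ud\,e^{s}$. The moments of the Gamma distribution give an integral formula for $c(-u)$. Restricting the integral to $t\ge y$, we get
$$c(-u)=\frac1{(u-1)!}\int_0^\infty t^{u-1}e^{-t}\Big(1+\frac td\Big)^d\,dt\ \ge\ \frac{y^{u-1}e^{sd-y}}{(u-1)!}.$$
Insert this in (12), and use $j!\le e\sqrt j\,(j/e)^j$ for $j=u$ and $j=d$:
$$\delta\le\frac{y^2}{u^2}\,e^2\sqrt{ud}\,\Big(\frac{ud}{e\,y^2}\Big)^ue^{-d+2y-2sd}=\frac{y^2}{u^2}\,e^2\sqrt{ud}\;e^{-sK+2d\sinh s-d}.$$

We have $y^2/u^2=de^s/u\le K/u$. The prefactor is therefore at most $e^2K\sqrt{d/u}\le\frac12e^2K^{3/2}$.

Finally, the function $\sigma\mapsto-\sigma K+2d\sinh\sigma$ is convex on $[0,\infty)$ and is minimized at $s$. At $\sigma=\log\varphi$ we have $2\sinh\sigma=\varphi-1/\varphi=1$. Hence
$$-sK+2d\sinh s-d\le-K\log\varphi .$$
This proves (11), and with it Theorem 1. ∎
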